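# A shorter way to traction: convergence of an inner approximation scheme for probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fábián (2020) analyzed a column generation scheme that maximizes a nondegenerate normal probability under linear constraints. The objective is quadratically regularized, the feasible set is bounded, and each new column comes from one exact line search. He proved that the scheme converges, and that the efficiency of the line search is eventually governed by the conditioning of the objective at the optimum. We give short, self-contained proofs of both results in the same setting. Boundedness of the dual iterates follows from the constraint belonging to a single earlier column. Convergence follows from one convexity inequality, with no bound on the slopes of the cuts and no uniform convergence theorem. The initial test points need only make the first master problem feasible.

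**Keywords** Convex optimization · Probabilistic problems · Column generation · Inexact cutting planes

## 1 Introduction

Probability maximization asks for a decision $x$ that satisfies linear constraints and makes $F(Tx)$ as large as possible. Here $T$ is a matrix, and $F$ is the distribution function of a nondegenerate standard normal vector in $\mathbb R^n$. Since $F$ is logconcave (Prékopa 1973), this is the convex problem

$$\min\; -\log F(Tx)\quad\text{subject to}\quad Ax\le b. \tag{1}$$

The method of Fábián et al. (2018) replaces the epigraph of the objective by a polyhedron spanned by finitely many test points, and adds one point per iteration. Fábián (2020) studied the regularized version in which that point is found by a single exact line search. His main results are the convergence of the scheme (his Theorem 9 and Corollary 10) and an eventual efficiency estimate for the line search (his Theorem 14). We prove all three, under a weaker assumption on the initialization.

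### 1.1 The broader context: convergence proofs for cutting planes

The scheme is an instance of generalized linear programming (Dantzig 1963, Chapter 24; Magnanti et al. 1976). Its dual is the cutting-plane method of Cheney and Goldstein (1959) and Kelley (1960). Approximate cuts were considered by Parikh (1976). Csizmás et al. (2024) announce convergence results for randomized steps in the present scheme; we do not treat that variant.

The classic convergence proof has two parts: the iterates are confined to a compact set, and then two nearby iterates are compared. For the comparison, the textbook proof (Ruszczyński 2006, Theorem 7.7) uses a common bound on the subgradients. Inexact cuts do not come from subgradients, and Fábián (2020) uses the uniform convergence of convex functions instead. He obtains compactness by enclosing all model solutions well inside an initial simplex.

We keep the two-part plan and shorten both parts. Compactness needs no special initialization, because a line search towards a far-off dual iterate creates a column that blocks further escape in that direction. For the comparison, we extend the segment between two iterates by a fixed factor. This device is borrowed from the usual proof that convex functions are locally Lipschitz. Applied directly to the iterates, it handles inexact cuts in one inequality.

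The line search estimate is the classic one for steepest descent (Luenberger and Ye 2008, Chapter 8.6). Its use in this scheme, and its localization at the optimum, are due to Fábián et al. (2018) and Fábián (2020), respectively.

### 1.2 Overview of the paper

Sections 2 and 3 describe the problem and the method. Section 4 bounds the iterates, and Sect. 5 estimates the progress of a line search. Convergence is proved in Sect. 6 (Theorem 5 and Corollary 6), and the local estimate in Sect. 7 (Theorem 7). Section 8 compares the proofs.

Besides logconcavity and calculus, we use only linear programming duality and the continuity of finite convex functions.

## 2 The problem and its models

Following Fábián (2020), we fix $\rho>0$ and work with the regularized objective

$$\phi(z)=-\log F(z)+\tfrac{\rho}{2}\|z\|^2 . \tag{2}$$

As $F$ is smooth and logconcave with values in $(0,1)$, the function $\phi$ is twice continuously differentiable, and

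$$\nabla^2\phi(z)\succeq\rho I,\qquad \phi(z)\ge\tfrac{\rho}{2}\|z\|^2\qquad(z\in\mathbb R^n). \tag{3}$$

Given bounded boxes $\mathcal X$ and $\mathcal Z$, let $\mathcal C$ be the polytope of those $z\in\mathcal Z$ for which some $x\in\mathcal X$ satisfies $z\le Tx$ and $Ax\le b$. We suppose that $\mathcal C\neq\emptyset$. The problem to be solved is

$$\min\;\phi(z)\quad\text{subject to}\quad z\in\mathcal C. \tag{4}$$

By strict convexity, it has a unique solution $z^*$. Define

$$\nu(u)=\max_{z\in\mathcal C}\,(-u^Tz),\qquad \ell(z,u)=u^Tz-\phi(z)+\nu(u),\qquad d(u)=\max_{z\in\mathbb R^n}\ell(z,u). \tag{5}$$

Thus $d=\phi^*+\nu$ is the dual objective of Fábián (2020), who writes $\nu$ in its linear programming dual form. The function $d$ is convex, and it is finite by (3), so it is continuous. Let $D=\inf d$. By the definition of $\nu$,

$$\ell(z,u)\ge-\phi(z)\qquad(z\in\mathcal C,\ u\in\mathbb R^n). \tag{6}$$

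### 2.1 The master problem

Test points $z_0,\dots,z_k$ determine the linear program

$$V_k=\min\Big\{\sum_{i=0}^k\lambda_i\phi(z_i)\ \Big|\ \lambda\ge0,\ \ \sum_{i=0}^k\lambda_i=1,\ \ z'\in\mathcal C,\ \ \sum_{i=0}^k\lambda_iz_i=z'\Big\}. \tag{7}$$

**Assumption 1** The convex hull of the initial test points $z_0,\dots,z_{k_0}$ meets $\mathcal C$.

This says just that the first master problem is feasible, which Fábián (2020) also assumes. It is in force throughout, and $k\ge k_0$ from now on.

Dualizing the last constraint of (7) gives the dual function $-d_k$, where

$$d_k(u)=\max_{0\le i\le k}\ell(z_i,u). \tag{8}$$

These functions are convex and satisfy $d_k\le d_{k+1}\le d$. By linear programming duality, $d_k$ attains its minimum $D_k=-V_k$, and its minimizers are the optimal multipliers of that constraint.

Let $\bar u_k$ be any minimizer of $d_k$, and let $\bar z_k\in\mathcal C$ be the $z'$-part of any optimal solution of (7). (Fábián gives these vectors the index $k+1$.) Convexity of $\phi$ yields $\phi(\bar z_k)\le V_k$, and (6) yields $d\ge-\phi(z^*)$. Hence

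$$D_k\ \le\ -\phi(\bar z_k)\ \le\ -\phi(z^*)\ \le\ D\ \le\ d(\bar u_k). \tag{9}$$

## 3 The column generation step

The reduced cost of a candidate point $z$, and the largest reduced cost, are

$$r_k(z)=\ell(z,\bar u_k)-D_k,\qquad R_k=\max_z r_k(z)=d(\bar u_k)-D_k. \tag{10}$$

Let $z_k^\circ$ be the maximizer of $r_k$; it is never computed. From (6) and (9) we get

$$r_k(\bar z_k)\ge0. \tag{11}$$

Put $g_k=\nabla\phi(\bar z_k)-\bar u_k=-\nabla r_k(\bar z_k)$. The new test point $z_{k+1}$ is the maximizer of $r_k$ on the ray $\{\bar z_k-tg_k\mid t\ge0\}$. If $g_k\ne0$, the maximizing $t$ is positive, because $r_k$ initially increases along the ray.

All test points are retained, and we let the process run indefinitely. (If $R_k=0$, then $\bar z_k=z^*$ by (9), and one may stop.)

## 4 Bounds on the iterates

**Proposition 2** *The sequences $(g_k)$ and $(\bar u_k)$ are bounded.*

*Proof* The vectors $\bar u_k+g_k=\nabla\phi(\bar z_k)$ are bounded because $\mathcal C$ is compact, so it suffices to bound $g_k$. Suppose that, along some subsequence, $\|g_j\|\to\infty$ and $-g_j/\|g_j\|$ tends to a unit vector $e$. Then $\bar u_j/\|g_j\|\to e$ as well.

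Fix an index $k$ of the subsequence with $e^Tg_k<0$. The step $s=z_{k+1}-\bar z_k$ is a positive multiple of $-g_k$. So $e^Ts>0$, and $\bar u_j^Ts\to\infty$ along the subsequence. But for $j>k$, the point $z_{k+1}$ belongs to the $j$th model, and $\nu(\bar u_j)\ge-\bar u_j^T\bar z_k$. Therefore

$$\bar u_j^Ts-\phi(z_{k+1})\ \le\ \ell(z_{k+1},\bar u_j)\ \le\ D_j\ \le\ D,$$

a contradiction. $\square$

## 5 The progress of one line search

One lemma serves both the global and the local analysis. Let $\mathcal B_k$ be the closed ball with center $\bar z_k$ and radius $\|g_k\|/\rho$.

**Lemma 3** *Let $0<\alpha\le\omega$. Suppose that $\alpha I\preceq\nabla^2\phi\preceq\omega I$ holds on $\mathcal B_k$, or on any convex set containing $\bar z_k$, $\bar z_k-g_k/\omega$ and $z_k^\circ$. Then*

$$r_k(z_{k+1})-r_k(\bar z_k)\ \ge\ \frac{\|g_k\|^2}{2\omega}\ \ge\ \frac{\alpha}{\omega}\,\big[R_k-r_k(\bar z_k)\big], \tag{12}$$

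*and consequently*

$$r_k(z_{k+1})\ge\frac{\alpha}{\omega}\,R_k. \tag{13}$$

*Proof* Let $h=z_k^\circ-\bar z_k$. As $\nabla\phi(z_k^\circ)=\bar u_k$, (3) gives

$$\rho\|h\|^2\le\big[\nabla\phi(z_k^\circ)-\nabla\phi(\bar z_k)\big]^Th=-g_k^Th,$$

so $\|h\|\le\|g_k\|/\rho$. Also $\omega\ge\rho$ by (3). Thus $\mathcal B_k$ contains the three listed points, and in either case Taylor's theorem gives

$$r_k(z_{k+1})\ \ge\ r_k(\bar z_k-g_k/\omega)\ \ge\ r_k(\bar z_k)+\frac{\|g_k\|^2}{2\omega},$$

$$R_k\ =\ r_k(\bar z_k+h)\ \le\ r_k(\bar z_k)-g_k^Th-\frac{\alpha}{2}\|h\|^2\ \le\ r_k(\bar z_k)+\frac{\|g_k\|^2}{2\alpha}.$$

This proves (12), and (13) follows by (11). $\square$

**Corollary 4** *There is a constant $\Omega\ge\rho$ such that, with $\theta=\rho/\Omega$, every iteration satisfies $\|g_k\|^2\le2\Omega R_k$ and*

$$d_{k+1}(\bar u_k)\ \ge\ \ell(z_{k+1},\bar u_k)\ \ge\ \theta\,d(\bar u_k)+(1-\theta)D_k. \tag{14}$$

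*Proof* By Proposition 2, the balls $\mathcal B_k$ lie in one compact set, on which $\nabla^2\phi\preceq\Omega I$ for some $\Omega$. Apply Lemma 3 with $\alpha=\rho$ and $\omega=\Omega$. The left-hand side of (12) is at most $R_k$ by (11), which gives the first claim. In view of (10), inequality (13) is the second inequality of (14). The first holds by (8). $\square$

## 6 Dual viewpoint: convergence of inexact cutting planes

We state the convergence theorem for general convex models. It therefore also covers models formed as maxima of linear cuts, as in Sect. 6.2 of Fábián (2020), whatever procedure supplies the cuts.

**Theorem 5** *Let $d$ and $d_k$ be finite convex functions on $\mathbb R^n$ with $d_k\le d_{k+1}\le d$. Let $\bar u_k$ minimize $d_k$, and put $D_k=d_k(\bar u_k)$ and $D=\inf d$. Suppose that $(\bar u_k)$ is bounded, and that*

$$d_{k+1}(\bar u_k)\ge\theta\,d(\bar u_k)+(1-\theta)D_k$$

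*for all $k$, with a fixed $\theta\in(0,1]$. Then*

$$\lim_{k\to\infty}D_k=D\qquad\text{and}\qquad\lim_{k\to\infty}d(\bar u_k)=D.$$

*In particular, these limits hold for the method of Sect. 3.*

*Proof* The nondecreasing sequence $(D_k)$ has a limit $D_\infty\le D$. Take any convergent subsequence of $(\bar u_k)$, with limit $\tilde u$. For indices $k<j$ of this subsequence, let $y=\bar u_j+\frac{2}{\theta}(\bar u_k-\bar u_j)$, so that $\bar u_k=(1-\frac\theta2)\bar u_j+\frac\theta2y$. Since $d_j$ is convex and $d_{k+1}\le d_j\le d$,

$$\theta\,d(\bar u_k)+(1-\theta)D_k\ \le\ d_j(\bar u_k)\ \le\ \big(1-\tfrac\theta2\big)D_j+\tfrac\theta2\,d(y). \tag{15}$$

Let $k,j\to\infty$. Then $y\to\tilde u$, and by the continuity of $d$, (15) becomes $\frac\theta2d(\tilde u)\le\frac\theta2D_\infty$. Hence $d(\tilde u)=D_\infty=D$. This holds at every cluster point of the bounded sequence $(\bar u_k)$, so $d(\bar u_k)\to D$.

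For the method of Sect. 3, the hypotheses hold by Proposition 2 and Corollary 4. $\square$

**Corollary 6** *In the method of Sect. 3, we have $\bar z_k\to z^*$, $g_k\to0$ and $\bar u_k\to u^*$, where $u^*=\nabla\phi(z^*)$ is the unique minimizer of $d$.*

*Proof* Both ends of (9) tend to $D$, so $\phi(\bar z_k)\to\phi(z^*)=-D$. Every cluster point of $(\bar z_k)$ in the compact set $\mathcal C$ therefore solves (4), whence $\bar z_k\to z^*$.

Since $R_k\to0$, Corollary 4 gives $g_k\to0$. Thus $\bar u_k=\nabla\phi(\bar z_k)-g_k\to u^*$, and $d(u^*)=D$ by continuity.

Finally, if $d(u)=D$, then $\ell(z^*,u)\ge-\phi(z^*)=d(u)$ by (6). So $z^*$ maximizes $\ell(\cdot,u)$, which forces $u=\nabla\phi(z^*)$. $\square$

## 7 The line search near the optimum

Let $\alpha^*$ be the smallest and $\omega^*$ the largest eigenvalue of $\nabla^2\phi(z^*)$. Write $f_k(z)=\phi(z)-\bar u_k^Tz$ for the objective of the column generating subproblem.

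**Theorem 7** *Let $0<\alpha^-<\alpha^*$ and $\omega^+>\omega^*$. For all sufficiently large $k$, the method of Sect. 3 satisfies*

$$f_k(z_{k+1})-\min f_k\ \le\ \Big(1-\frac{\alpha^-}{\omega^+}\Big)\big[f_k(\bar z_k)-\min f_k\big]\qquad\text{and}\qquad r_k(z_{k+1})\ \ge\ \frac{\alpha^-}{\omega^+}\,R_k. \tag{16}$$

*Proof* On a small ball $\mathcal B$ around $z^*$, the spectral norm of $\nabla^2\phi(z)-\nabla^2\phi(z^*)$ is at most $\min\{\alpha^*-\alpha^-,\ \omega^+-\omega^*\}$. Hence $\alpha^-I\preceq\nabla^2\phi\preceq\omega^+I$ on $\mathcal B$. By Corollary 6, $\mathcal B_k\subset\mathcal B$ for large $k$, so Lemma 3 applies. As $f_k-\min f_k=R_k-r_k$, the two claims are (12) and (13). $\square$

These are the estimates (49) and (54) of Fábián (2020). His threshold condition (48) places the three points of Lemma 3 in a ball on which the Hessian bounds hold, so the lemma also gives (16) from his threshold onwards.

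## 8 Discussion

The table lists the ingredients of the original analysis and what replaces them.

| Step | Fábián (2020) | This paper |
|---|---|---|
| Bounded dual iterates | Enclosing set, shrunken simplex, Lemma 15, Observation 6 | One earlier column |
| Line search | Separate global and local proofs | Lemma 3 |
| Convergence of values | Limit function and uniform convergence | Inequality (15) |
| Convergence of iterates | Strong convex duality, strict convexity of $\phi^*$ | The chain (9) and $g_k\to0$ |
| Localization | Observations 2, 12 and 13, Ostrowski's eigenvalue theorem | The balls $\mathcal B_k$ shrink to $z^*$ |

The constants in Proposition 2 and Corollary 4 may depend on the run. The proofs above need nothing more, but two standard observations make the constants explicit.

First, suppose that the convex hull of the initial test points contains a ball of radius $\delta>0$ around some $\check z\in\mathcal C$, as it does with Fábián's initialization. For $i\le k_0$ we have

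$$\bar u_k^T(z_i-\check z)-\phi(z_i)\le\ell(z_i,\bar u_k)\le D_k\le0.$$

This gives the Slater-type bound $\|\bar u_k\|\le\delta^{-1}\max_{i\le k_0}\phi(z_i)$, valid for every run.

Second, let $\Sigma$ be the covariance matrix of the distribution. Up to an additive constant, $\log F(z)+\frac12z^T\Sigma^{-1}z$ equals

$$\log\int_{y\le0}e^{-z^T\Sigma^{-1}y}\,e^{-y^T\Sigma^{-1}y/2}\,dy,$$

which is convex in $z$ by Hölder's inequality. Hence $\nabla^2\phi\preceq\Sigma^{-1}+\rho I$ everywhere, and $\Omega=\rho+\|\Sigma^{-1}\|$ is always admissible in Corollary 4. This also corrects a side remark in Sect. 5 of Fábián (2020), which states that the eigenvalues of the Hessian are unbounded.

As in the original, Theorem 7 gives no bound on the iteration at which (16) takes effect. The arguments that Fábián (2020) draws from the practical behavior of the simplex method are heuristic, and we make no claim about them.
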